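\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}

\title{A Short Perron Argument for Agency Problems\\ under Uncertainty and Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

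\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mastrolia and Yan that the stochastic Perron envelopes of a robust agency problem with jumps are viscosity super- and subsolutions of the Principal's integro-HJBI equation. A single barrier lemma yields both viscosity inequalities and both terminal conditions. It needs no lattice property of the semisolutions, no monotone approximating sequence, no Dini argument and no pasting of laws. Under comparison, the Principal's value is the unique viscosity solution. The printed statement needs a correction: the equation belongs to contracts whose nondecreasing part $K$ is generated by a matrix control $\Gamma$. If $K$ has a piecewise constant rate instead, our proof still gives the supersolution property, but an explicit example shows that the subsolution property fails.
\end{abstract}

\section{Introduction}

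A holding company that delegates cybersecurity to a subsidiary observes neither the subsidiary's effort nor the attacker's strategy, and its losses arrive in jumps. \citet{MY} model this situation as an agency problem with accidents and volatility ambiguity. Their main result, Theorem~4.1 with its Corollary~4.2, characterizes the company's value through a nonlocal Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation, without a dynamic programming principle. This paper simplifies its proof.

\subsection{Incentives and Perron envelopes}

Once the Agent's best response is fixed, the Principal plays a zero-sum game against Nature. The state consists of the output $X$ and the Agent's continuation utility $Y$, and the value is
\begin{equation}\label{eq:value}
V^P(t,x,y)=\sup_{\pi}\inf_{\eta}\ \E\Big[g(X_T,Y_T)-\int_t^T C^P(s,X_s,\widehat\alpha_s,\eta_s)\,ds\Big],
\end{equation}
where $\pi$ describes the contract and $\eta$ is Nature's control. As in the theorem under study, this game is the starting point; we do not revisit the Agent's problem. Let $v^-$ be the supremum of the stochastic subsolutions and $v^+$ the infimum of the stochastic supersolutions. The theorem says that $v^-$ is a viscosity supersolution and $v^+$ a viscosity subsolution.

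We deduce it from one fact: \emph{a coercive smooth function that is a subsolution in an open set, and lies strictly below $v^-$ outside that set and below $g$ at time $T$, lies below $v^-$ everywhere}. Indeed, by compactness such a function $\psi$ is dominated outside the set by the maximum of finitely many stochastic subsolutions $w_j$. The Principal uses the action suited to $\psi$ until some $w_j$ catches up with $\psi$, and from then on follows the largest $w_j$. This one switch shows that $\max(\psi,w_0,\dots,w_N)$ is a stochastic subsolution.

\subsection{Comparison with the literature}

\begin{itemize}
\item \textit{Stochastic Perron's method.} Raising an envelope by a smooth bump is the idea of Perron's method, adapted to viscosity solutions by \citet{Ishii}. The stochastic version is due to \citet{BS12,BS13}. Elementary strategies, the semisolutions of a game, and the device of answering an opponent on the opponent's own grid come from \citet{Sirbu}. \citet{HM} brought the method to contract theory. The coercive penalty that controls jumps is taken from \citet{BL} and \citet{MY}.

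\item \textit{The existing proof.} The standard argument first shows that semisolutions are stable under maxima or minima, and then extracts monotone sequences converging to the envelopes \citep[Lemmas~3.7--3.8]{Sirbu}; see also \citet[Lemmas~3.1--3.2]{BL}. \citet[Lemma~2]{Rokhlin} builds these sequences from finite covers. The argument continues with a Dini step between nested neighborhoods, a piecewise defined patch, and a strategy that calls on the old semisolution at two different times. We apply a finite cover to the barrier itself, and the single switch described above replaces all of these steps. Compared with \citet[Appendix~C]{MY}, we also dispense with the approximation of $K$, the finite activity of the jumps, and the stability of the laws under pasting.

\item \textit{Contracts indexed on quadratic variation.} The parametrization of $K$ by $\Gamma$ goes back to \citet{CPT}. For an Agent who controls volatility, \citet{CH} found that it can lose value because of a duality gap; see also \citet{CHPT}. Example~\ref{ex:gap} exhibits the same kind of gap under ambiguity.
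\end{itemize}

The results are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:main} and Corollary~\ref{cor:id} give both viscosity properties, both terminal conditions and the identification of the value, for the equation of \citet{MY} and contracts generated by $(Z,U,\Gamma)$.
\item The printed theorem instead lets $K$ have a piecewise constant rate. Section~\ref{sec:rates} proves the theorem for that game with the Hamiltonian that belongs to it, and recovers the printed supersolution property. It also disproves the printed subsolution property.
\end{enumerate}
Thus we prove a corrected statement, and some correction is unavoidable. Remarks~\ref{rem:hyp} and~\ref{rem:loc} compare our hypotheses with the printed ones.

Section~\ref{sec:model} sets up the game, Section~\ref{sec:perron} states the theorem and identifies the value, and Section~\ref{sec:rates} treats piecewise constant rates. The proof of the theorem is in Appendix~\ref{app:proof}.

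\section{The model and the Principal's max-min problem}\label{sec:model}

\subsection{State dynamics and the integro-HJBI equation}

Write $\x=(x,y)\in\R^n\times\R$, $p=(t,\x)\in\mathcal D:=[0,T]\times\R^{n+1}$ and $\Xi_s=(s,X_s,Y_s)$. Nature's control $\eta$ takes values in a compact metric space $H$. Under the Agent's response $\widehat\alpha_s=\widehat\alpha(s,X_{s-},Z_s,U_s)$, the state equation of \citet{MY} is, with arguments suppressed,
\begin{equation}\label{eq:state}
\begin{aligned}
dX_s&=b\,ds+\sigma\,dW_s+\int_E\beta\,\widetilde\mu(ds,de),\\
dY_s&=\Big(Z_s\cdot b+\int_E\big(U_s(\beta)-Z_s\cdot\beta\big)(\kappa-1)\,\nu^0_s(de)-G^\star(\Sigma)\Big)ds+dK_s\\
&\qquad+Z_s^\top\sigma\,dW_s+\int_EU_s(\beta)\,\widetilde\mu(ds,de).
\end{aligned}
\end{equation}
Here $\widetilde\mu$ is a jump measure compensated by $\kappa\,\nu^0_s(de)\,ds$, the matrix $\Sigma$ is $\sigma\sigma^\top(s,X_{s-},\eta_s)$, and $G^\star(\Sigma)=G^\star(t,x,y,z,u;\Sigma)$ is the Agent's optimized driver. The Agent's Hamiltonian is
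$\mathsf H(\gamma)=\inf_{\Sigma}\{\frac12\Tr(\Sigma\gamma)+G^\star(\Sigma)\}$, where $\Sigma$ ranges over the attainable covariances. Except in Section~\ref{sec:rates}, we take
\begin{equation}\label{eq:K}
\dot K_s=G^\star(\Sigma)+\tfrac12\Tr(\Sigma\,\Gamma_s)-\mathsf H(\Gamma_s)\ \ge0,
\end{equation}
which is the form of contract used in \citet[Section~5]{MY}. An action of the Principal is then a triple $a=(z,u,\gamma)$ in a nonempty set $\mathbf A$. This set may be the whole space of such triples or any subset of it. The terminal payoff is $g(x,y)=F^P(x)-U_A^{-1}(y-F^A(x))$.

For actions $(a,h)$, denote by $B^{a,h}(p)$, $\mathcal C^{a,h}(p)$ and $N^{a,h}(p,dj)$ the drift, covariance and jump kernel of $(X,Y)$. Let $c^{a,h}(p)=C^P(t,x,\widehat\alpha(t,x,z,u),h)$, and set
\begin{align*}
\A^{a,h}\varphi(p):={}&\partial_t\varphi(p)+B^{a,h}(p)\cdot D\varphi(p)+\tfrac12\Tr\big(\mathcal C^{a,h}(p)D^2\varphi(p)\big)-c^{a,h}(p)\\
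&+\int\big[\varphi(t,\x+j)-\varphi(p)-D\varphi(p)\cdot j\big]N^{a,h}(p,dj),\\
\I\varphi(p):={}&\sup_{a\in\mathbf A}\inf_{h\in H}\A^{a,h}\varphi(p).
\end{align*}
In the notation of \citet{MY}, $\I\varphi=\partial_t\varphi+\mathcal Q^\star[\varphi]$, so their equation is
\begin{equation}\label{eq:hjbi}
-\I v=0\quad\text{on }[0,T)\times\R^{n+1},\qquad v(T,\cdot)=g.
\end{equation}
The proof of Theorem~\ref{thm:main} does not use the particular form of $B$, $\mathcal C$, $N$ or $c$.

A function has \emph{order $m$} if its absolute value is at most $C(1+|\x|^m)$. Fix $q\ge1$, and let $\mathcal T$ be the set of functions in $C^{1,2}(\mathcal D)$ of some order $m<2q$. A lower semicontinuous $v$ is a \emph{viscosity supersolution} if $\I\varphi(p_0)\le0$ whenever $\varphi\in\mathcal T$ touches $v$ from below at $p_0=(t_0,\x_0)$ with $t_0<T$. Touching from below means that $\varphi\le v$ on $\mathcal D$ and $\varphi(p_0)=v(p_0)$; the contact is global because the operator is nonlocal. Upper semicontinuous \emph{subsolutions} are defined by reversing the inequalities.

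\subsection{Elementary controls and standing assumptions}

Fix $t$. A \emph{stopping rule} is a $[t,T]$-valued stopping time of the raw filtration $(\mathcal B_s)$ on the space of c\`adl\`ag paths from $[t,T]$ to $\R^{n+1}$.

\begin{definition}[Elementary controls]
An elementary control is given by stopping rules $t=\tau_0\le\dots\le\tau_N=T$ and takes a $\mathcal B_{\tau_{i-1}}$-measurable value on each interval $(\tau_{i-1},\tau_i]$. We say that the grid has path-dependent length if, instead, it is an infinite nondecreasing sequence that reaches $T$ on every path.
\end{definition}

Let $\mathfrak H(t)$ be the set of elementary $H$-valued controls. Let $\mathfrak K(t)$ be the Principal's class of admissible elementary $\mathbf A$-valued controls.

\begin{assumption}\label{ass:standing}
\leavevmode
\begin{enumerate}
\item[(i)] \emph{Regularity.} The function $g$ is continuous and has order $q$. The integral $\int(|j|^2+|j|^{2q})N^{a,h}(p,dj)$ is bounded on compact sets of $(p,a,h)$. For $\varphi\in\mathcal T$, the function $\A^{a,h}\varphi(p)$ is Borel in $a$, bounded on compact sets, and continuous in $(p,h)$ uniformly for $a$ in compact sets.
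\item[(ii)] \emph{Pasting.} The class $\mathfrak K(t)$ contains the constants. If $\theta$ is a stopping rule, $(A_j)$ is a finite $\mathcal B_\theta$-measurable partition and $\pi,\pi^j\in\mathfrak K(t)$, then the control equal to $\pi$ up to $\theta$ and to $\pi^j$ afterwards on $A_j$ belongs to $\mathfrak K(t)$.
\item[(iii)] \emph{The game is well defined.} Each $(t,\x)$, $\pi\in\mathfrak K(t)$ and $\eta\in\mathfrak H(t)$ is assigned a weak solution of \eqref{eq:state} starting from $(t,\x)$, with filtration $(\mathcal F_s)$, such that
\[
\E\Big[\sup_{t\le s\le T}|\Xi_s|^q+\int_t^T|c^{\pi_s,\eta_s}(\Xi_s)|\,ds\Big]<\infty .
\]
\end{enumerate}
\end{assumption}

Controls and stopping rules are evaluated along this solution, and \eqref{eq:value} is taken over $\mathfrak K(t)$ and $\mathfrak H(t)$.

\begin{remark}\label{rem:hyp}
The growth, moment and pasting conditions come from Assumption~4.1(ii)--(iii) of \citet{MY}. Item (iii) makes the expectations in their definitions meaningful. Their proof uses the remaining conditions without listing them: Step~2 plays constant actions, and Lemma~C.2 extends an inequality from a point to a neighborhood, uniformly in the actions. Some continuity is necessary, since changing $C^P$ at a single time changes the equation but not the game.
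\end{remark}

\begin{definition}[Localization]
The Hamiltonian is localized at $(\varphi,p_0)\in\mathcal T\times\mathcal D$ if, for each $\ell\in\mathcal T$, the supremum defining $\I(\varphi+\varepsilon\ell)(p)$ can be restricted to one compact subset of $\mathbf A$ for all $(\varepsilon,p)$ near $(0,p_0)$.
\end{definition}

\begin{remark}\label{rem:loc}
This is Assumption~4.1(i) of \citet{MY}, in the locally uniform form used in their Lemma~C.2. If it is imposed on every smooth function and the actions are unrestricted, it forces $\sigma\equiv0$. To see this, take $\varphi=y+y^2$ at $y=0$, with $u=0$ and $\gamma=-2zz^\top$. For any $h_0\in H$,
\[
\inf_h\A^{a,h}\varphi=-\mathsf H(\gamma)+O(1+|z|)\ge|\sigma(t,x,h_0)^\top z|^2-C(1+|z|),
\]
which is unbounded in $z$ unless $\sigma(t,x,h_0)=0$. The assumption therefore has two useful readings, and we treat both. Either the actions lie in a compact set, as in their numerical study, or localization is required only at the test function under consideration. In the second reading we allow Nature grids of path-dependent length. Their Step~4 allows more, since Nature there uses a feedback that is updated continuously. We make no claim about the subsolution property when $\mathbf A$ is not compact and Nature's grids have fixed length.
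\end{remark}

\section{Perron's method and viscosity characterization}\label{sec:perron}

\subsection{Stochastic semisolutions and their envelopes}

For a function $w$ on $\mathcal D$, set $M^w_s:=w(\Xi_s)-\int_t^sc^{\pi_r,\eta_r}(\Xi_r)\,dr$.

\begin{definition}[Stochastic semisolutions]\label{def:semi}
Let $w$ be continuous and of order $q$.
\begin{itemize}
\item We write $w\in\mathcal V^-$ if $w(T,\cdot)\le g$ and, for every $t$ and stopping rule $\tau$, there is $\widetilde\pi\in\mathfrak K(t)$ such that
\begin{equation}\label{eq:sub}
M^w_\tau\le\E[M^w_\rho\mid\mathcal F_\tau]
\end{equation}
for every initial state, every stopping rule $\rho\ge\tau$, every $\eta\in\mathfrak H(t)$, and every $\pi\in\mathfrak K(t)$ that agrees with $\widetilde\pi$ on $(\tau,T]$.
\item We write $w\in\mathcal V^+$ if $w(T,\cdot)\ge g$ and, for every $t$, $\tau$ and $\pi\in\mathfrak K(t)$, there is $\widetilde\eta\in\mathfrak H(t)$ such that the reverse of \eqref{eq:sub} holds for every initial state, every stopping rule $\rho\ge\tau$, and every $\eta\in\mathfrak H(t)$ that agrees with $\widetilde\eta$ on $(\tau,T]$.
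\end{itemize}
\end{definition}

As in \citet{MY}, we assume throughout that both classes are nonempty, and we put $v^-:=\sup\mathcal V^-$ and $v^+:=\inf\mathcal V^+$. Taking $\tau=t$ and $\rho=T$ in the definition gives
\begin{equation}\label{eq:bracket}
v^-\le V^P\le v^+ .
\end{equation}
In particular both envelopes have order $q$. As envelopes of continuous functions, $v^-$ is lower and $v^+$ is upper semicontinuous.

\begin{theorem}[Viscosity property of the envelopes]\label{thm:main}
Let Assumption~\ref{ass:standing} hold.
\begin{enumerate}
\item[(a)] The envelope $v^-$ is a viscosity supersolution of \eqref{eq:hjbi}, and $v^-(T,\cdot)=g$.
\item[(b)] If $\mathbf A$ is compact, then $v^+$ is a viscosity subsolution of \eqref{eq:hjbi}, and $v^+(T,\cdot)=g$.
\item[(c)] Let $\mathbf A$ be arbitrary, and allow Nature grids of path-dependent length. Then (a) still holds, and $v^+$ satisfies the subsolution inequality at every contact $(\varphi,p_0)$ where the Hamiltonian is localized. If it is localized everywhere, the conclusions of (b) hold.
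\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}.

\subsection{Comparison and identification of the value}

\begin{corollary}\label{cor:id}
Assume the hypotheses of Theorem~\ref{thm:main}(b), or those of (c) with localization everywhere. Suppose that comparison holds in a polynomial-growth class containing $v^\pm$: in this class, a viscosity subsolution that lies below a viscosity supersolution at time $T$ does so on $\mathcal D$. Then $v^-=V^P=v^+$, and this function $v$ is the unique viscosity solution of \eqref{eq:hjbi} in the class. With reservation utility $R_0$, the Principal obtains $\sup_{y\ge R_0}v(0,x_0,y)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} and comparison give $v^+\le v^-$, so equality holds in \eqref{eq:bracket}. Comparing any other solution with $v$ in both directions gives uniqueness. The last assertion is the maximization of $V^P(0,x_0,y)$ under the participation constraint $y\ge R_0$.
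\end{proof}

\section{Application to piecewise constant rates}\label{sec:rates}

In Definition~4.2 of \citet{MY}, the Principal's elementary action is $(z,u,k)$ with $k\ge0$, and $\dot K=k$ replaces \eqref{eq:K}. Keep the same range for $(z,u)$, and let $\I^K$ be the sup-inf operator of this game. The symbol $\I$ still denotes the operator in \eqref{eq:hjbi}.

\begin{proposition}\label{prop:rates}
Suppose that the game with actions $(z,u,k)$ satisfies Assumption~\ref{ass:standing}, and that item (i) also holds for the actions $(z,u,\gamma)$. Then Theorem~\ref{thm:main} holds for its envelopes with $\I^K$ in place of $\I$. Moreover $\I\le\I^K$, so its lower envelope is also a viscosity supersolution of \eqref{eq:hjbi}.
\end{proposition}

\begin{proof}
The first claim holds because Appendix~\ref{app:proof} does not use the form of the coefficients. For the second, fix $\varphi$, $p$ and $(z,u,\gamma)$, and let $\dot K(h)\ge0$ be the rate \eqref{eq:K}. Replacing $\gamma$ by a rate $k$ adds $(k-\dot K(h))\,\partial_y\varphi(p)$ to $\A^{a,h}\varphi(p)$. The case $\varphi=y$ shows that $\dot K$ is continuous in $h$. The added term is nonnegative for all $h$ if we take $k=0$ when $\partial_y\varphi(p)\le0$, and $k=\max_h\dot K(h)$ otherwise.
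\end{proof}

The proposition treats constant rates as admissible, as does Step~2 of their proof. The next example needs only that $(Z,U,K)=(0,0,0)$ be admissible. It therefore applies whether or not their minimality condition is imposed on $K$.

\begin{example}[The upper envelope need not be a subsolution of \eqref{eq:hjbi}]\label{ex:gap}
Take $n=q=1$, a single action for the Agent, and no drift, jumps or discounting. Let $F^A=F^P=0$, $H=[1,3]$ and
\[
\sigma=\sqrt h,\qquad C^A=(h-2)^2,\qquad C^P=1-(h-2)^2,\qquad U_A^{-1}(y)=\tfrac14\big(3y+\sqrt{1+y^2}\big),
\]
where $C^A$ is the Agent's running cost. Then $U_A$ is increasing and concave, and $g=-U_A^{-1}$ satisfies $-1<g'<0$ and $g''<0$. The driver is $G^\star=-C^A$, so
\[
dY_s=(\eta_s-2)^2ds+Z_s\,dX_s+dK_s,\qquad \mathsf H(\gamma)=\gamma-\tfrac12|\gamma|-1 .
\]

Let $w=g(y)-(T-t)$. If the Principal plays $Z=0$ and $k=0$, then $dM^w_s=(1+g'(Y_s))(\eta_s-2)^2ds\ge0$, so $w\in\mathcal V^-$. If Nature plays $\eta=2$, then $dM^w_s=dg(Y_s)$ with $dY_s=Z_s\,dX_s+dK_s$. Since $g$ is concave and decreasing, $M^w$ is then a local supermartingale, and a true one by the integrability of admissible contracts. Thus $w\in\mathcal V^+$, and \eqref{eq:bracket} gives $v^-=V^P=v^+=w$. However, the choice $h=2$ shows that
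\[
\I w\le\sup_{z,\gamma}\big\{(1+\tfrac12|\gamma|)\,g'(y)+z^2g''(y)\big\}=g'(y)<0 .
\]
So the smooth function $v^+$ violates the subsolution inequality at every point.

Neither reading of localization in Remark~\ref{rem:loc} excludes this example. The argument is unchanged if $z$, $\gamma$ and $k$ are confined to compact sets containing $0$. If they are unrestricted, the Hamiltonian is localized at every $(w,p_0)$. Indeed, the expression in braces tends to $-\infty$ as $|z|+|\gamma|\to\infty$, uniformly under small perturbations of the derivatives of $w$.
\end{example}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The lemma and Steps 1 and 2 are valid under either convention on the length of grids.

\begin{lemma}[Barriers]\label{lem:barrier}
Let $\psi\in\mathcal T$, and let $O$ be relatively open in $\mathcal D$.
\begin{enumerate}
\item[$(-)$] Suppose that $\psi(T,\cdot)\le g$, that $\psi<v^-$ outside $O$, and that $\psi(p)/|p|^q\to-\infty$ as $|p|\to\infty$. Then $\psi\le v^-$ on $\mathcal D$, provided that
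\begin{itemize}
\item[\textup{(P)}] for some $a\in\mathbf A$, we have $\A^{a,h}\psi\ge0$ on $O$ for all $h\in H$.
\end{itemize}
\item[$(+)$] Suppose that $\psi(T,\cdot)\ge g$, that $\psi>v^+$ outside $O$, and that $\psi(p)/|p|^q\to+\infty$ as $|p|\to\infty$. Then $\psi\ge v^+$ on $\mathcal D$, provided that
\begin{itemize}
\item[\textup{(N)}] for each $t$ and $\pi\in\mathfrak K(t)$ there is $\widehat\eta\in\mathfrak H(t)$ such that, on every path, $\A^{\pi_s,\widehat\eta_s}\psi(\Xi_s)\le0$ for almost every $s$ with $\Xi_s\in O$.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
We prove $(-)$. Fix $w_0\in\mathcal V^-$. The set $\{\psi\ge w_0\}\setminus O$ is compact, and the open sets $\{\psi<w\}$ with $w\in\mathcal V^-$ cover it. Hence there are $w_1,\dots,w_N\in\mathcal V^-$ such that the closed set
\[
F:=\{\psi\le\max(w_0,\dots,w_N)\}
\]
contains $\mathcal D\setminus O$. It suffices to show that $f:=\max(\psi,w_0,\dots,w_N)$ belongs to $\mathcal V^-$. This function is continuous, has order $q$, and satisfies $f(T,\cdot)\le g$.

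\smallskip\noindent\emph{a. The switching time.} Given $t$ and $\tau$, let
\[
\theta:=\inf\Big\{s\ge\tau:\ \inf_{\tau\le r\le s}\operatorname{dist}(\Xi_r,F)=0\Big\}\wedge T .
\]
The running infimum is adapted, nonincreasing and right-continuous, so $\theta$ is a stopping rule. On $[\tau,\theta)$ the state lies outside $F$, hence in $O$, and $f=\psi$ there.

On $\{\theta<T\}$ we have $\Xi_\theta\in F$ almost surely. Indeed, the only alternative is that the state jumps at a time in the predictable set $\{s\in(\tau,\theta]:\Xi_{s-}\in F\}$. This set contains at most one time, and the compensator of the jumps is absolutely continuous in time. So almost surely no jump occurs in it.

\smallskip\noindent\emph{b. The control.} Let $A_j\in\mathcal B_\theta$ be the event that $j$ is the least index maximizing $w_j(\Xi_\theta)$. Let $\theta_j$ be the stopping rule equal to $\theta$ on $A_j$ and to $T$ elsewhere. Let $\pi^j$ be the control that Definition~\ref{def:semi} provides for $w_j$ and $\theta_j$. Define $\widetilde\pi\in\mathfrak K(t)$ to be the action $a$ of (P) up to $\theta$, and $\pi^j$ afterwards on $A_j$.

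\smallskip\noindent\emph{c. The inequality.} Fix an initial state, a control $\eta$, a stopping rule $\rho\ge\tau$, and a control $\pi$ that agrees with $\widetilde\pi$ on $(\tau,T]$. By It\^o's formula,
\[
L_s:=M^\psi_{s\wedge\theta}-M^\psi_{s\wedge\tau}-\int_{s\wedge\tau}^{s\wedge\theta}\A^{a,\eta_r}\psi(\Xi_r)\,dr
\]
is a local martingale that vanishes up to $\tau$. The jump term is locally integrable by the moment bound in Assumption~\ref{ass:standing}(i). We have $\psi\le f$, with equality at $\Xi_\tau$ if $\tau<\theta$. Together with (P), this gives $L_s\le M^f_{s\wedge\theta}-M^f_{s\wedge\tau}$. Thus $L$ is bounded above by an integrable random variable, and Fatou's lemma makes it a submartingale. Therefore
\begin{equation}\label{eq:before}
M^f_\tau\le\E[M^f_{\rho\wedge\theta}\mid\mathcal F_\tau].
\end{equation}
Next, $\pi$ agrees with $\pi^j$ on $(\theta_j,T]$. So \eqref{eq:sub} applies to $w_j$ between $\theta_j$ and $\rho\vee\theta_j$, under the same law. On $A_j\cap\{\theta<\rho\}$, where $\Xi_\theta\in F$, it gives
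\[
M^f_\theta=M^{w_j}_\theta\le\E[M^{w_j}_\rho\mid\mathcal F_\theta]\le\E[M^f_\rho\mid\mathcal F_\theta].
\]
Hence $M^f_{\rho\wedge\theta}\le\E[M^f_\rho\mid\mathcal F_\theta]$, this being an equality on $\{\rho\le\theta\}$. Inserting it in \eqref{eq:before} proves \eqref{eq:sub} for $f$.

\smallskip
For $(+)$, take the $w_j$ in $\mathcal V^+$, replace maxima by minima, and reverse the inequalities. Fix $\pi$ together with $t$ and $\tau$. In part b, Nature plays the control $\widehat\eta$ of (N) up to $\theta$. Afterwards, on $A_j$, Nature plays the response to $\pi$ that Definition~\ref{def:semi} provides for $w_j$ and $\theta_j$. In part c, the integrand is $\A^{\pi_r,\widehat\eta_r}\psi(\Xi_r)\le0$, and the rest is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a dense sequence in $H$. Below, upper signs refer to $v^-$ and lower signs to $v^+$. For $v^+$ we assume until Step~3 that $\mathbf A$ is compact.

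\medskip\noindent\textbf{Step 1. The viscosity inequalities.}
Let $\varphi\in\mathcal T$ touch $v^-$ from below, or $v^+$ from above, at $p_0$ with $t_0<T$. Choose $m\in(q,2q)$ larger than the order of $\varphi$, and set
\[
\ell(p):=(1+|p-p_0|^2)^{m/2}-1,\qquad O:=\{\ell<2\varepsilon\},\qquad\psi:=\varphi\pm\varepsilon(\varepsilon-\ell).
\]
For small $\varepsilon>0$, the set $O$ does not meet $\{t=T\}$. Since $v^-(T,\cdot)\le g\le v^+(T,\cdot)$, the first three hypotheses of Lemma~\ref{lem:barrier} hold. Its conclusion fails at $p_0$, where $\psi=\varphi\pm\varepsilon^2$. So (P), respectively (N), fails for all small $\varepsilon$.

The operator $\A^{a,h}$ is affine and ignores additive constants. Assumption~\ref{ass:standing}(i) therefore gives, uniformly for $a$ in compact sets,
\begin{equation}\label{eq:close}
\sup_{p\in O,\ h\in H}\big|\A^{a,h}\psi(p)-\A^{a,h}\varphi(p_0)\big|\longrightarrow0\qquad\text{as }\varepsilon\to0 .
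\end{equation}

For $v^-$, suppose that $\I\varphi(p_0)>0$. Then $\inf_h\A^{a,h}\varphi(p_0)>0$ for some $a$, and \eqref{eq:close} yields (P) for small $\varepsilon$. This is a contradiction.

For $v^+$, suppose that $\I\varphi(p_0)<-\delta<0$. Let $\widehat h(a)$ be the first term $h$ of the dense sequence with $\A^{a,h}\varphi(p_0)<-\delta$. The map $\widehat h$ is Borel, so $\widehat\eta:=\widehat h(\pi)$ is an elementary control on the grid of $\pi$. Now \eqref{eq:close} yields (N) for small $\varepsilon$, which is again a contradiction.

\medskip\noindent\textbf{Step 2. The terminal conditions.}
Fix $\x_0$, $\delta>0$ and $m\in(q,2q)$, and now set
\[
\ell(p):=(1+|\x-\x_0|^2)^{m/2}-1,\qquad O:=\{\ell<1\},\qquad\psi:=g(\x_0)\mp\big(\delta+C\ell+\lambda(T-t)\big).
\]
The function $g$ is continuous, and $g$ and $v^\pm$ have order $q<m$. So for large $C$, the first three hypotheses of Lemma~\ref{lem:barrier} hold for every $\lambda\ge0$. Fix such a $C$. Then $\A^{a,h}\psi$ equals $\pm\lambda$ plus a term that does not depend on $\lambda$ and is bounded on $O\times H$ for $a$ in compact sets. For large $\lambda$, condition (P) thus holds with any fixed $a$, and (N) holds with any constant $\widehat\eta$. The lemma gives $v^-(T,\x_0)\ge g(\x_0)-\delta$ and $v^+(T,\x_0)\le g(\x_0)+\delta$. Letting $\delta\to0$ completes the proof of (a) and (b).

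\medskip\noindent\textbf{Step 3. Noncompact action sets.}
Compactness of $\mathbf A$ was used only to verify (N). Under localization, both barriers for $v^+$ satisfy $\sup_O\I\psi<0$. In Step~1 this follows for small $\varepsilon$ from \eqref{eq:close} and the supposition $\I\varphi(p_0)<0$. In Step~2 it holds for large $\lambda$, because $\I(C\ell)$ is locally bounded. To prove (c), it remains to show that $\sup_O\I\psi<-\delta<0$ implies (N) when grids may have path-dependent length.

Let $R^{a,h}:=\A^{a,h}\psi-\min_{h'}\A^{a,h'}\psi$, fix $\pi$, and put $\vartheta_0:=t$. If $\vartheta_i<T$, let $a$ be the value of $\pi$ just after $\vartheta_i$. Let $h$ be the first term of the dense sequence with $R^{a,h}(\Xi_{\vartheta_i})<\delta/2$. Set $\widehat\eta:=h$ on $(\vartheta_i,\vartheta_{i+1}]$, where $\vartheta_{i+1}$ is the earlier of the next grid time of $\pi$ and the first $s$ with
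\[
\sup_{\vartheta_i\le r\le s}R^{a,h}(\Xi_r)\ge\delta .
\]
By right-continuity, $\vartheta_{i+1}$ is a stopping rule and $\vartheta_{i+1}>\vartheta_i$. Once the sequence reaches $T$, keep it there.

Suppose that on some path it never reaches $T$, and let $\vartheta$ be its limit. For large $i$ the action $a$ is constant on $(\vartheta_i,\vartheta)$, and the path on $[\vartheta_i,\vartheta)$ is arbitrarily close to $\Xi_{\vartheta-}$. Since $R^{a,h}(p)$ is continuous in $p$ uniformly in $h$, it cannot then rise from below $\delta/2$ to $\delta$. This contradiction shows that $\widehat\eta\in\mathfrak H(t)$. Finally, strictly between grid times, whenever $\Xi_s\in O$,
\[
\A^{\pi_s,\widehat\eta_s}\psi(\Xi_s)<\I\psi(\Xi_s)+\delta<0 .
\]
This is (N).
\end{proof}

\end{document}
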